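# Counting Mistakes in Bandit Problems with Dynamically Changing Rewards

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Preliminary Work
3. The Dynamic Model
   - 3.1 The Regret Bound
   - 3.2 Necessity of the Exceptions

References

## 1 Introduction

In a two-armed bandit problem, an agent repeatedly plays one of two machines and sees only the reward of the machine played. The agent can identify the worse machine only by playing it, and when the rewards drift this cost must be paid again and again. Sadler (2009) studied a policy that deals with drift by restarting an upper confidence bound (UCB) rule at regular intervals. We give a short, self-contained proof of the main theorem of that paper, and determine the exponents for which its statement needs correction.

The model is as follows. Plays take place at the times $t_j=j/N$, $1\le j\le N$, where $N\ge3$. Rewards are independent and lie in $[0,1]$, and machine $i$ has expected reward $f_i(t)$ at time $t$. Write $\Delta=|f_1-f_2|$ for the gap. A play of the strictly worse machine at time $t$ is a *mistake* and costs $\Delta(t)$. The *regret* $R_N$ is the expected total cost. We assume Hölder continuity,

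$$|f_i(t)-f_i(t')|\le L|t-t'|^\beta,\qquad 0<\beta\le1,\tag{1}$$

and the margin condition

$$\lambda\{t\in[0,1]:0<\Delta(t)\le\delta\}\le C\delta^\alpha,\qquad 0<\delta<\delta_0.\tag{2}$$

Here $\lambda$ is Lebesgue measure and $L,C,\alpha,\delta_0$ are positive. Replacing $C$ by $\max(C,\delta_0^{-\alpha})$, we may use (2) for every $\delta>0$.

The static problem goes back to Robbins (1952). Lai and Robbins (1985) introduced UCB policies, and the version used here is that of Auer et al. (2002). Sadler's Theorem 5 asserts that restarting this version in each of $K=C_1(N/\ln N)^{1/(2\beta+1)}$ equal bins gives $R_N\le C_2\rho_N$, where

$$\rho_N=N\left(\frac{N}{\ln N}\right)^{-\gamma},\qquad \gamma=\frac{\beta(1+\min(\alpha,1))}{2\beta+1}.$$

Sadler's proof adapts the argument of Rigollet and Zeevi (2010) for bandits with random covariates, which is the closest earlier work and the shortest such argument we know. Both proofs divide the bins according to a threshold on the gap and apply the gap-dependent regret theorem for UCB to those above it. They then sort the gaps, invert the margin condition to bound each sorted gap from below, and sum the reciprocals beyond a cutoff. Perchet and Rigollet (2013) and Reeve et al. (2018) analyze other policies for random covariates under a margin condition. For Hölder drift in time without that condition, see Manegueu et al. (2021) and Suk (2024).

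Our proof sums in a different order: it collects the second mistakes of all the bins, then the third mistakes, and so on. Outside a small set of exceptional plays, a bin in which $f_1$ and $f_2$ never meet can contain an $(s+1)$th mistake only if its gap is everywhere at most some $\varepsilon_s$ of order $\sqrt{\ln N/s}$. The margin condition allows only $CK\varepsilon_s^\alpha$ such bins, so these mistakes cost at most

$$CK\sum_s\varepsilon_s^{1+\alpha}.$$

This sum of powers of $s$ gives the rate. No gap-dependent regret theorem, gap threshold or sorting is needed. The bins in which the two functions meet are handled without reference to the policy.

**Two corrections.** As printed, Sadler's theorem is false in two cases.

- At $\alpha=1$ a factor $\ln N$ is missing. The original proof evaluates its last integral only for $\alpha<1$ and $\alpha>1$. The extra factor does appear in the upper bound of Rigollet and Zeevi, and we show that in the present model it is necessary.
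- The original proof infers from continuity that $\{f_1=f_2\}$ is a finite union of intervals. This does not follow, and without it the bound can fail when $1/\beta-\alpha>1/\gamma$. That inequality requires $\beta<1/4$.

We prove the printed bound, for the same policy and with no added hypothesis, for every other pair $(\alpha,\beta)$. If the finiteness used in the original proof is granted, we obtain it for all $\beta$ and all $\alpha\ne1$. In the two exceptional cases we prove corrected bounds and show that the corrections are attained.

Chapter 2 establishes the one property of UCB that we need. Chapter 3 proves the theorem and then gives the counterexamples, on which the proof does not depend.

## 2 Preliminary Work

Consider only the plays that fall in an interval $B$, numbered from the start of $B$. After $n$ of them, let $\#_i(n)$ be the number of plays of machine $i$ and $\overline X_i(n)$ its average reward. Put $c_{n,s}=\sqrt{2\ln n/s}$.

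> **Static UCB Policy**
>
> - Use the first two plays to try both machines.
> - For $n\ge2$, give play $n+1$ to a machine with the largest index $\overline X_i(n)+c_{n,\#_i(n)}$.

Equal indices may be resolved by any rule based on the past.

**Lemma 1.** *Run the Static UCB Policy on an interval $B$ over which each $f_i$ varies by at most $v$. There is a set of exceptional plays, of expected size at most $3$, outside which the following holds. If machine $i$ is chosen over machine $i'$ after $s$ earlier plays of $i$ in $B$, then $s\ge1$ and*

$$f_{i'}(t)-f_i(t)\le\sqrt{8\ln N/s}+2v\qquad\text{for every }t\in B.$$

The proof combines the usual comparison of indices (Auer et al., 2002) with the exponential martingale argument of Hoeffding (1963) and Azuma (1967).

*Proof.* Let $Z_i(n)$ be the sum of reward minus expected reward over the plays of machine $i$ among the first $n$. Call play $n+1$ exceptional if $n<2$, or if $|Z_i(n)|>\#_i(n)\,c_{n,\#_i(n)}$ for some $i$. At any other play, both machines satisfy $|\overline X_i(n)-f_i(t)|\le c_{n,\#_i(n)}+v$ for every $t\in B$. Hence, if $i$ is chosen and $\#_i(n)=s$,

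$$f_{i'}(t)-v\;\le\;\overline X_{i'}(n)+c_{n,\#_{i'}(n)}\;\le\;\overline X_i(n)+c_{n,s}\;\le\;f_i(t)+v+2c_{n,s},$$

which gives the stated inequality.

It remains to count the exceptional plays. A random variable $Y\in[0,1]$ satisfies $E e^{\theta(Y-EY)}\le e^{\theta^2/8}$. Indeed, the logarithm of the left side and its derivative vanish at $\theta=0$, and its second derivative is the variance of a distribution on $[0,1]$, hence at most $1/4$. Each choice of machine depends only on the past, so conditioning one play at a time gives

$$E\exp\left(\theta Z_i(n)-\theta^2\#_i(n)/8\right)\le1.$$

Markov's inequality with $\theta=\pm4c_{n,s}$ now yields

$$P\left(\#_i(n)=s,\ \pm Z_i(n)>s\,c_{n,s}\right)\le e^{-2sc_{n,s}^2}=n^{-4}.$$

Summing over both signs, both machines and $1\le s\le n$, the expected number of exceptional plays is at most $2+4\sum_{n\ge2}n^{-3}\le3$. ∎

## 3 The Dynamic Model

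Fix any $C_1>0$. With the number of bins rounded up to an integer, Sadler's policy is the following.

> **Dynamic UCB Policy 1**
>
> - Divide $(0,1]$ into the $K=\lceil C_1(N/\ln N)^{1/(2\beta+1)}\rceil$ bins $((k-1)/K,\,k/K]$.
> - Run a fresh copy of the Static UCB Policy in each bin.

Put $h=K^{-\beta}$, so that each $f_i$ varies by at most $Lh$ over a bin. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\alpha,\beta,L,C,C_1$, and on $b$ in case (a) below. The choice of $K$ gives

$$K\ln N\asymp Nh^2,\qquad \rho_N\asymp Nh^{1+\min(\alpha,1)}\ge Nh^2.\tag{3}$$

A time $t$ with $\Delta(t)=0$ will be called a *tie*.

### 3.1 The Regret Bound

**Theorem 2.** *Assume (1), (2), and at least one of the following:*

*(a) the set of ties is a union of a finite number $b$ of intervals, single points being allowed;*

*(b) $1/\beta-\alpha\le1/\gamma$.*

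*Then there is a constant $C_2$ such that, for all $N\ge3$, Dynamic UCB Policy 1 satisfies*

$$R_N\le C_2\,\rho_N\quad\text{if }\alpha\ne1,\qquad\qquad R_N\le C_2\,\rho_N\ln N\quad\text{if }\alpha=1.$$

*If neither (a) nor (b) holds, these bounds remain true after adding $C_2N^{1-\beta/(1-\alpha\beta)}$.*

Several ingredients of the proof are familiar. Bounding regret by a sum of confidence widths is standard (see Russo and Van Roy, 2014), as is letting a confidence width absorb the variation over a cell (see Slivkins, 2014). That accuracy $\varepsilon$ costs $\varepsilon^{1+\alpha}$ under a margin condition is the comparison principle of Audibert and Tsybakov (2007), also used for bandits by Suk and Kpotufe (2021). Here we apply that principle to the $(s+1)$th mistakes of all bins at once.

*Proof.* **Bins without a tie.** By continuity, the same machine is worse throughout such a bin, and the mistakes are exactly the plays of that machine. A bin holds at most $N/K+1$ plays. A mistake that is not exceptional is therefore the $(s+1)$th of its bin for some $1\le s\le N/K$. In this range (3) gives $h\lesssim\sqrt{\ln N/s}$. So Lemma 1 with $v=Lh$, together with $\Delta\le1$, shows that for a constant $A$,

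$$0<\Delta\le\varepsilon_s:=A\min\left(1,\sqrt{\ln N/s}\right)\qquad\text{on the whole bin.}$$

Bins have length $1/K$, so by (2) at most $CK\varepsilon_s^\alpha$ of them have this property. Each contains at most one $(s+1)$th mistake, which costs at most $\varepsilon_s$. Including the exceptional plays, the regret from bins without a tie is at most

$$3K+CK\sum_{1\le s\le N/K}\varepsilon_s^{1+\alpha}\;\lesssim\;K+K\ln N\int_0^{N/(K\ln N)}\min(1,1/x)^{(1+\alpha)/2}\,dx.$$

By (3), the factor before the integral is of order $Nh^2$ and the upper limit is of order $h^{-2}$. The integral is $O(h^{\alpha-1})$ for $\alpha<1$, $O(\ln N)$ for $\alpha=1$, and $O(1)$ for $\alpha>1$. This gives the required bound in each case.

**Bins with a tie.** Throughout such a bin, $\Delta\le2Lh$. We allow every play there to be a mistake.

Under (a), at most $2b$ bins contain both a tie and a point that is not a tie. Their cost is at most $2b(N/K+1)\,2Lh\lesssim Nh^2$, since $K\lesssim N$ and $1/K\le h$. This completes the proof under (a).

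Without (a), put $p=\max(1/\gamma,\,1/\beta-\alpha)>1$, and let $m(u)$ be the number of $j$ with $u<\Delta(t_j)\le2u$. Set $w=\min\big(1/N,(u/(2L))^{1/\beta}\big)$. For these $j$ the intervals $(t_j-w,t_j]$ are disjoint, and (1) gives $0<\Delta\le3u$ on each of them. Thus $m(u)\,w\le C(3u)^\alpha$. Since also $m(u)\le N$, and $m(u)=0$ for $u\ge1$,

$$m(u)\lesssim Nu^\alpha+\min(N,u^{-p}).$$

Each $j$ is counted by $m(u)$ exactly when $\Delta(t_j)/2\le u<\Delta(t_j)$. The bins with a tie therefore cost at most

$$2\int_0^{2Lh}m(u)\,du\;\lesssim\;Nh^{1+\alpha}+N^{1-1/p}.$$

The first term is $O(\rho_N)$. The second is $N^{1-\gamma}\le\rho_N$ under (b), and is $N^{1-\beta/(1-\alpha\beta)}$ otherwise. ∎

Condition (b) concerns only the exponents. With $a=\min(\alpha,1)$, it reads $(1+a)(1-\alpha\beta)\le1+2\beta$. It holds automatically when $\beta\ge1/4$, because the left side is then at most $(1+a)(1-a/4)\le3/2$.

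### 3.2 Necessity of the Exceptions

We now show that both departures from the printed statement are forced, whatever the value of $C_1$. Each example is a fixed pair of functions with noiseless rewards, so that machine $i$ pays exactly $f_i(t)$ at time $t$.

The examples rest on the fact that UCB keeps returning to the worse machine. This is well understood in the static problem; see Salomon et al. (2011) for noiseless rewards and Kalvit and Zeevi (2021) for precise sampling rates. The following elementary version is enough here.

**Lemma 3.** *Let the rewards be noiseless and let $N$ be sufficiently large in terms of $\beta$ and $C_1$. If a bin $B$ and a number $D\ge h$ satisfy $\sup_Bf_2-\inf_Bf_1\le D$, then machine 1 is played $\gtrsim\ln N/D^2$ times in $B$.*

*Proof.* Let $B$ contain $m\ge\lfloor N/K\rfloor$ plays, of which $s$ go to machine 1. For large $N$ we have $m\ge4$, $s\ge1$ and $\ln(m/2)\gtrsim\ln N$. By (3), also $m\gtrsim\ln N/h^2\ge\ln N/D^2$. We may therefore assume $s<m/8$.

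The last play of machine 2 is then preceded by $m-s-1\ge m/2\ge4s$ plays of machine 2 and by at most $s$ plays of machine 1. Let $n\ge m/2$ be the total number of preceding plays in $B$. Comparing the indices at that moment gives

$$D\ge c_{n,s}-c_{n,4s}=\sqrt{\frac{\ln n}{2s}},$$

so $s\ge\ln(m/2)/(2D^2)$. ∎

The first example uses the functions of Problem 1 in Sadler's simulations.

**Proposition 4.** *The functions $f_1(t)=1/2$ and $f_2(t)=t$ have a single tie, satisfy (1) for every $\beta\in(0,1]$, and satisfy (2) with $\alpha=1$. With noiseless rewards, $R_N\gtrsim\rho_N\ln N$ for all large $N$.*

*Proof.* The hypotheses hold with $L=1$ and $C=2$. Consider the bins $(\frac12+x,\frac12+x+\frac1K]$ with $x\ge h$. Since $1/K\le h$, we have $x<f_2-f_1\le2x$ on such a bin. By Lemma 3 with $D=2x$, its regret is $\gtrsim\ln N/x$. The corresponding intervals $(x,x+1/K]$ cover $(2h,1/2]$, so

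$$R_N\gtrsim\ln N\sum_x\frac1x\ge K\ln N\int_{2h}^{1/2}\frac{dy}{y}\gtrsim K(\ln N)^2\asymp\rho_N\ln N.\qquad∎$$

In the second example the gap consists of narrow peaks at the sampling times, which carry little Lebesgue measure.

**Proposition 5.** *Suppose $1/\beta-\alpha>1/\gamma$. There are functions satisfying (1) and (2) such that, with noiseless rewards,*

$$R_N\gtrsim N^{1-\beta/(1-\alpha\beta)}$$

*whenever $N$ is a sufficiently large power of $2$. In particular, $R_N/(\rho_N\ln N)$ is unbounded.*

*Proof.* Put $p=1/\beta-\alpha$ and $d_k=2^{-k/p}$, so that $2^kd_k^{1/\beta}=d_k^\alpha$. Choose $k_0\ge1$ with $\sum_{k\ge k_0}d_k^\alpha\le1/4$, and define

$$g_k(t)=\Big(\max\big(0,\ d_k^{1/\beta}-\operatorname{dist}(t,2^{-k}\mathbb Z)\big)\Big)^\beta,\qquad f_1=0,\qquad f_2=\sup_{k\ge k_0}g_k.$$

Each $g_k$ takes values in $[0,1]$ and satisfies (1) with $L=1$, so the same is true of $f_2$. Moreover,

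$$\lambda\{0<g_k\le\delta\}\le2^{k+1}\min(d_k,\delta)^{1/\beta}.$$

If $0<f_2(t)\le\delta$, then $0<g_k(t)\le\delta$ for some $k\ge k_0$. Summing two geometric series over $k\ge k_0$,

$$\lambda\{0<f_2\le\delta\}\le2\sum_{k:\,d_k\le\delta}d_k^\alpha+2\delta^{1/\beta}\sum_{k:\,2^k<\delta^{-p}}2^k\lesssim\delta^\alpha,$$

which proves (2).

Taking $\delta=1$ in the first inequality gives $\lambda\{f_2>0\}\le1/2$. At least half of the bins therefore contain a tie, and $f_2\le h$ on each of those bins. By Lemma 3 with $D=h$, together they contain $\gtrsim K\ln N/h^2\asymp N$ plays of machine 1. When $N=2^k$ with $k\ge k_0$, each such play costs at least $g_k(t_j)=d_k=N^{-1/p}$. Hence $R_N\gtrsim N^{1-1/p}$, and $1/p=\beta/(1-\alpha\beta)<\gamma$. ∎

Together, Theorem 2 and these two propositions show that $R_N=O(\rho_N)$ holds for every problem satisfying (1) and (2) if and only if $\alpha\ne1$ and $1/\beta-\alpha\le1/\gamma$.
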